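# Capacity of 1-Lipschitz ReLU Networks at a Constant Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the spectral norm of every layer by one is a standard way to make a neural network 1-Lipschitz, so that its margin certifies robustness. One may hope that a large margin then also keeps the capacity far below the number of parameters, as it does for linear predictors and for networks with one hidden layer. We prove that this fails for deep networks. Bias-free ReLU networks of width $h$ and depth $h^{o(1)}$, with all spectral norms at most one, shatter $h^{2-o(1)}$ points of the unit ball with a margin that is an *absolute constant*. This matches their number of parameters up to a subpolynomial factor.

More generally, within Frobenius distance $R\ge1$ of a worst-case reference network, the capacity at *every* margin $\gamma$ below an absolute constant is $h^{1\pm o(1)}\min\{h,R^2/\gamma^2\}$. Hence the width factor in spectrally normalized generalization bounds is necessary even at constant margins. The proof runs alternating projections inside the network, on a new code of almost linear length whose distance has a small nonnegative certificate.

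## 1 Introduction

A linear predictor of norm one can shatter at most $1/\gamma^2$ points of the unit ball with margin $\gamma$, however many parameters it has. Much of the generalization theory of deep learning looks for a counterpart of this fact. The natural counterpart of a unit vector is a network whose weight matrices have spectral norm at most one. Such networks are also used in practice, since a margin $\gamma$ guarantees that no perturbation shorter than $\gamma$ changes the prediction (Cissé et al., 2017; Tsuzuku et al., 2018).

### 1.1 The width factor

Consider such networks of width $h$ and depth $T$, with each layer within Frobenius distance $R$ of a reference matrix. The bounds of Bartlett et al. (2017) and Neyshabur et al. (2018), together with parameter counting, give a sample complexity of at most

$$\mathrm{poly}(T,\log h)\cdot h\cdot\min\{h,\;R^2/\gamma^2\}.\tag{1}$$

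Compared with linear prediction, there is an extra factor $h$. If only the spectral norms are constrained, then $R$ is of order $\sqrt h$, and (1) is no better than the number of parameters, even for constant $\gamma$.

There are reasons to suspect that this factor is an artifact of the analysis.

- With one hidden layer and only spectral constraints, the capacity is of order $h/\gamma^2$ (Golowich et al., 2018; Vardi et al., 2022).
- For constant depth and smooth activations, Daniely and Granot (2019) removed one factor of the width from the corresponding bound on the cube.
- For one hidden layer and any element-wise Lipschitz activation, Daniely and Granot (2024) proved the bound $\tilde O((1+R^2)/\gamma^2)$. They asked whether it extends to deeper networks.

Size-independent bounds for deep networks are also known when the Frobenius norms of the weights themselves are small (Golowich et al., 2018; Magen and Shamir, 2023; see also arXiv:2612.08890). That assumption excludes, for instance, wide orthogonal layers.

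### 1.2 Known lower bounds

To our knowledge, the published lower bounds for these classes at a constant margin are at most linear in $h$. The closest to ours are those of Daniely and Granot (2024) and Magen and Shamir (2023). They obtain a linear dependence on the width near a reference matrix by following it with a specially designed Lipschitz function that does not act element-wise. This function interpolates exponentially many prescribed values.

It is not clear that ReLU layers of norm one can replace such a function. Their expressive power is restricted (Anil et al., 2019), and a loss of a constant factor in each layer would destroy the margin. Table 1 summarizes the situation.

**Table 1.** Number of points that can be shattered with a small constant margin, when all spectral norms are at most one. Earlier lower bounds may use an input dimension larger than $h$.

| Model | Radius $R$ | Upper bound | Lower bound |
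|---|---|---|---|
| One hidden layer | $\infty$ | $O(h)$ | $\Omega(h)$ |
| One hidden layer | $1$ | $\mathrm{polylog}(h)$ | $\Omega(1)$ |
| One matrix, then a fixed 1-Lipschitz function | $1$ | $O(h)$ | $\Omega(h)$ |
| ReLU, depth $h^{o(1)}$ | $\infty$ | $h^{2+o(1)}$ | $h^{2-o(1)}$ **(new)** |
| ReLU, depth $h^{o(1)}$ | $1$ | $h^{1+o(1)}$ | $h^{1-o(1)}$ **(new)** |

### 1.3 Contributions

**Capacity at every margin.** We show that (1) is tight up to a factor $h^{o(1)}$ at depth $2^{\sqrt{\log h}}$, for all margins up to an absolute constant (Theorem 1). In particular, no bound of the form $\varphi(R,\gamma)\,\mathrm{poly}(T)\,h^{0.99}$ can hold for all reference networks, whatever the function $\varphi$. With unlimited depth and only the first layer trained, we determine the capacity up to constant factors (Theorem 2).

**Decoding without losing the margin.** We store the labels as codewords in the first layer, and the input selects which label to decode. Averaging local tests that each read a constant number of symbols is not enough, since codes of almost linear length cannot be decoded in that way (Katz and Trevisan, 2000). We use a weight-tied network $x\mapsto\mathrm{ReLU}(\Pi x)$, with $\Pi$ an orthogonal projection, which solves a linear feasibility problem. The conditioning of that problem affects only the depth and leaves the margin intact (Lemma 2).

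**Codes with certified distance.** The decoder needs a code whose constant relative distance is proved by a linear program of almost linear size and subpolynomial conditioning. We construct one in Theorem 3.

Our results concern worst-case data and reference networks. They do not cover constant depth, and the $o(1)$ terms decay slowly.

## 2 Capacity at a large margin

Throughout, $\rho(s)=\max\{s,0\}$ acts coordinate-wise, $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are in base 2.

**Definition 1 (Normalized networks).** A *normalized network* of depth $T$ is a map

$$x\mapsto W_T\,\rho(W_{T-1}\cdots\rho(W_1x)),\qquad \|W_j\|\le1\ \text{ for all } j.$$

Its width is the largest dimension of a layer, including the input. Let $\mathcal N(h,T)$ consist of those with $W_1,\dots,W_{T-1}\in\mathbb R^{h\times h}$ and $W_T\in\mathbb R^{1\times h}$. Given a reference network $W^0\in\mathcal N(h,T)$:

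- $\mathcal N_R(W^0)$ is the subclass with $\|W_j-W_j^0\|_F\le R$ for all $j$.
- $\mathcal N^1_R(W^0)$ is the further subclass with $W_j=W_j^0$ for all $j\ge2$.

**Definition 2 (Shattering).** A class $\mathcal F$ *shatters* points $x_1,\dots,x_m$ *with margin* $\gamma$ if for every $\epsilon\in\{\pm1\}^m$ some $f\in\mathcal F$ satisfies $\epsilon_if(x_i)\ge\gamma$ for all $i$. We write $\mathrm{fat}_\gamma(\mathcal F)$ for the largest such $m$ with all $\|x_i\|\le1$.

This quantity bounds the sample complexity of every learning algorithm from below. Indeed, take the uniform distribution on a shattered set, with random labels. The problem is realizable with margin $\gamma$, but a learner with at most $m/2$ examples has expected error at least $1/4$.

### 2.1 Networks of subpolynomial depth

We first record the known upper bounds.

**Proposition 1.** There is an absolute constant $C$ such that, for all $W^0\in\mathcal N(h,T)$ and $R,\gamma>0$,

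$$\mathrm{fat}_\gamma(\mathcal N_R(W^0))\le CT^3\log(2Th)\cdot h\min\{h,R^2/\gamma^2\},\qquad \mathrm{fat}_\gamma(\mathcal N^1_R(W^0))\le 2hR^2/\gamma^2 .$$

Our main result matches them.

**Theorem 1.** There are absolute constants $\gamma_0,C>0$ with the following property. For all sufficiently large $h$ and all $T\ge2^{\sqrt{\log h}}$, there is $W^0\in\mathcal N(h,T)$ such that, for all $R>0$ and $0<\gamma\le\gamma_0\min\{1,R\}$,

$$\mathrm{fat}_\gamma(\mathcal N^1_R(W^0))\ \ge\ h^{1-\varepsilon_h}\min\{h,\;R^2/\gamma^2\},\qquad \varepsilon_h=C\,\frac{\log\log\log h}{\log\log h}.$$

Take $R=2\sqrt h$, so that $\mathcal N_R(W^0)=\mathcal N(h,T)$. This gives the capacity of the whole class.

**Corollary 1.** Let $T=\lceil2^{\sqrt{\log h}}\rceil$, and let $p=(T-1)h^2+h$ be the number of parameters. Then

$$\mathrm{fat}_{\gamma_0}(\mathcal N(h,T))=p^{1\pm o(1)} .$$

There is no conflict with the law of robustness of Bubeck and Sellke (2021), which assumes that the inputs come from an isoperimetric distribution. Corollary 1 shows that its gain of a dimension factor over parameter counting disappears on worst-case inputs, even when the Lipschitz constant is certified layer by layer.

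### 2.2 Networks of unlimited depth

If the frozen part of the network may be arbitrarily deep, the subpolynomial loss disappears.

**Theorem 2.** There are absolute constants $\gamma_0,c>0$ with the following property. For all sufficiently large $h$ there are $T$ and $W^0\in\mathcal N(h,T)$ such that, whenever $0<R/\sqrt h\le\gamma\le\gamma_0\min\{1,R\}$,

$$c\,\frac{hR^2}{\gamma^2}\ \le\ \mathrm{fat}_\gamma(\mathcal N^1_R(W^0))\ \le\ 2\,\frac{hR^2}{\gamma^2}.$$

## 3 Decoding with projections

In this section we reduce both theorems to questions about codes.

### 3.1 Index codes and filters

Let $\Omega=\{0,1\}^m\times[m]$, with $m\ge2$. An element $\omega=(y,i)$ consists of a message and an index. Let $\Omega_0$ and $\Omega_1$ be the sets of pairs with $y_i=0$ and $y_i=1$, respectively.

An *index code* of length $N$ is a pair of maps

$$\mathsf A:\{0,1\}^m\to\{\pm1\}^N,\qquad \mathsf B:[m]\to\{\pm1\}^N .$$

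The word of $\omega=(y,i)$ is $w(\omega)=(\mathsf A(y),\mathsf B(i))\in\{\pm1\}^{2N}$. We denote by $\Delta(\omega,\omega^*)$ the fraction of positions in which $w(\omega)$ and $w(\omega^*)$ differ.

Index the coordinates of $\mathbb R^{4N}$ by $(l,s)\in[2N]\times\{\pm1\}$, and define

$$v(\omega)_{l,s}=\frac{\mathbf 1[w(\omega)_l=s]}{\sqrt{2N}},\qquad g(\omega)_{l,s}=\frac{\mathbf 1[w(\omega)_l\ne s]-1/8}{\sqrt{2N}}.$$

Then $v(\omega)$ is a nonnegative unit vector, and

$$\|g(\omega)\|\le1,\qquad\|g(\omega)\|_\infty\le\frac1{\sqrt{2N}},\qquad\langle g(\omega^*),v(\omega)\rangle=\Delta(\omega,\omega^*)-\frac18 .\tag{2}$$

**Definition 3 (Filters).** A *filter* of depth $t$ and width $d$ for an index code is a map $\Phi:\mathbb R^{4N}\to\mathbb R^{4N}$ such that $\Phi/2$ is a normalized network of depth $t$ and width at most $d$, and

$$\|\Phi(v(\omega))-v(\omega)\|\le\tfrac1{100}\quad(\omega\in\Omega_0),\qquad\quad\langle g(\omega),\Phi(v(\omega))\rangle\ge-\tfrac1{100}\quad(\omega\in\Omega_1).$$

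Since $\langle g(\omega),v(\omega)\rangle=-1/8$, a filter nearly fixes the points of $\Omega_0$ and moves those of $\Omega_1$ by a constant. The vector $g(\omega)$ is flat, so this movement is also large in the $\ell_1$ norm, which one more ReLU layer can measure. This leads to the following reduction.

**Lemma 1.** There is an absolute constant $\gamma_0\in(0,1)$ such that the following holds. Suppose that an index code of length $N$ has a filter of depth $t$ and width $d$. Let $h\ge\max\{12N,d+4N\}$ and $T\ge t+2$. Then there is $W^0\in\mathcal N(h,T)$ such that, for all $R>0$ and $0<\gamma\le\gamma_0\min\{1,R\}$,

$$\mathrm{fat}_\gamma(\mathcal N^1_R(W^0))\ge\frac m8\min\{N,\;\gamma_0^2R^2/\gamma^2\}.$$

### 3.2 Constructing filters

By (2), the inequalities $\Delta\ge1/8$ between $\Omega_0$ and $\Omega_1$ are linear inequalities satisfied by the points $v(\omega)$, $\omega\in\Omega_0$. There are exponentially many of them. As in Yannakakis (1991), a nonnegative factorization of their slacks gives a compact linear program. We also need to control the norms of the factors.

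**Definition 4 (Certificates).** A *$(D,\Lambda)$-certificate* for an index code consists of nonnegative vectors $\mathbf a(\omega^*),\mathbf b(\omega)\in\mathbb R^D$, for $\omega^*\in\Omega_1$ and $\omega\in\Omega_0$, such that for all these pairs

$$\Delta(\omega,\omega^*)-\tfrac18=\langle\mathbf a(\omega^*),\mathbf b(\omega)\rangle,\qquad\|\mathbf a(\omega^*)\|\cdot\|\mathbf b(\omega)\|\le\Lambda .$$

**Lemma 2.** An index code with a $(D,\Lambda)$-certificate, $\Lambda\ge1$, has a filter of width $4N+D$ and depth $O(\Lambda^2)$.

The filter runs the classical method of alternating projections (Cheney and Goldstein, 1959) between a subspace and the nonnegative orthant. The second projection is exactly the ReLU.

When the depth is not restricted, the inequalities can be enforced one at a time. For this we use layers $x\mapsto V^\top\rho(Vx)$ with $V$ an isometry, as in Hasannasab et al. (2020).

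**Lemma 3.** If $\Delta(\omega,\omega^*)\ge1/8$ for all $\omega\in\Omega_0$ and $\omega^*\in\Omega_1$, then the index code has a filter of width $4N+1$ and some finite depth.

## 4 Codes with certified distance

Theorem 1 follows from Lemmas 1 and 2 and the next result.

**Theorem 3.** For all sufficiently large $h$ there is an index code of length $N\ge m$ with a $(D,\Lambda)$-certificate such that

$$12N+D\le h,\qquad\log\Lambda=O\big((\log h)^{1/3}\big),\qquad m\ge h^{1-O(\log\log\log h/\log\log h)} .$$

The code is a high tensor power of a small *local code*. To keep the distance constant, the local code needs relative distance $1-O(1/\log h)$, which costs a polylogarithmic factor in its rate. To keep the total length almost linear, its dimension $k$ must therefore exceed every power of $\log h$. But then a certificate that lists all local messages is far larger than $h$. We need a local code with a certificate of size $2^{k^{o(1)}}$.

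We start from a tensor Reed–Solomon code and amplify its distance by sampling along an expander, in the spirit of Alon et al. (1992). All axes use the same walk instructions, which keeps the rate high; Saks and Zhou (1999) reuse a seed across levels in a similar way. The certificate is of the type introduced by Sherali and Adams (1990). The idea of measuring distance over a linear relaxation of a code is due to Feldman et al. (2005).

### 4.1 The local code

Put $H=\log h$, and assume that $h$ is large. Choose the parameters as follows.

- $n$ is the power of 4 with $H^{1/8}\le n<4H^{1/8}$.
- $Q$ is the power of 2 with $H^2\le Q<2H^2$, and $\mathbb F$ is the field with $Q$ elements.
- $q=\lceil30\log H\rceil+1$ and $\theta=0.95^{\,q-1}$, so that $\theta\le H^{-2}$.
- $L=\lfloor\log H/(8\log q)\rfloor$, so that $q^L\le H^{1/8}$.

Fix sets $I_0\subset I\subset\mathbb F$ with $|I|=n$ and $|I_0|=n/16$. Let $J=I_0^L$ and $k=|J|$. Let $\mathcal P$ be the space of polynomials over $\mathbb F$ in $L$ variables, of degree less than $n/16$ in each variable. Evaluation on $J$ identifies $\mathcal P$ with $\mathbb F^J$.

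Since $n$ is a square, we can place the Margulis–Gabber–Galil expander on $I$. It is 8-regular, is given by eight permutations $\pi_1,\dots,\pi_8$ of $I$, and its nontrivial normalized eigenvalues are at most $5\sqrt2/8$ in absolute value (Hoory et al., 2006, Theorem 8.2). For $\sigma\in[8]^{q-1}$ and $z\in I$, define the walk

$$\mathrm w_\sigma(z,1)=z,\qquad\mathrm w_\sigma(z,s+1)=\pi_{\sigma_s}(\mathrm w_\sigma(z,s)).$$

We use two properties.

- **(W1)** For fixed $\sigma$ and $s$, the map $z\mapsto\mathrm w_\sigma(z,s)$ is a permutation of $I$.
- **(W2)** For uniform $(z,\sigma)$, the walk stays in a given set of at most $n/16$ vertices with probability at most $(1/16+5\sqrt2/8)^{q-1}\le\theta$.

Property (W2) is the expander walk bound of Ajtai et al. (1987), in the form of Hoory et al. (2006, Theorem 3.6).

The positions of the local code are the elements $c=(z,\sigma,\zeta)$ of

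$$\mathcal C=I^L\times[8]^{q-1}\times\mathbb F .$$

Fix a bijection $\iota:[q]^L\to\{0,\dots,q^L-1\}$. For $P\in\mathcal P$, $u\in J$ and $\beta\in\mathbb F$, define, with $0^0=1$,

$$\lambda_c(P)=\sum_{s\in[q]^L}\zeta^{\iota(s)}P\big(\mathrm w_\sigma(z_1,s_1),\dots,\mathrm w_\sigma(z_L,s_L)\big),\qquad\eta_c(u,\beta)=\beta+\sum_{j=1}^Lu_j\zeta^j .$$

A *state* is a triple $X=(P,u,\beta)$. Its *decoded symbol* and its *code symbols* are

$$\mathrm{dec}(X)=(P(u),\beta),\qquad\mathrm{enc}_c(X)=(\lambda_c(P),\eta_c(u,\beta)).$$

### 4.2 The local certificate

Let $\ell=nq^L$. A *feature* is the indicator function, on states, of an event that prescribes $u$, $\beta$ and the values of $P$ at no more than $\ell$ points of $I^L$. The number of features is at most

$$M:=(2Q^{L+1})^{\ell+1}.$$

A function on states has *cost at most $\Gamma$* if it is a nonnegative combination of features whose coefficients sum to at most $\Gamma$.

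**Lemma 4.** Let $\delta=q^L/Q+\theta\sum_{j=0}^{L-1}q^j$ and $\Gamma=3q^LM$. For every state $X^*$, the function

$$\phi_{X^*}(X)=\delta+\mathbf 1[\mathrm{dec}(X)=\mathrm{dec}(X^*)]-\mathbb E_{c\in\mathcal C}\,\mathbf 1[\mathrm{enc}_c(X)=\mathrm{enc}_c(X^*)]$$

has cost at most $\Gamma$.

In particular, two states with different decoded symbols agree in at most a $\delta$ fraction of the positions.

### 4.3 The global code

Let $r$ be the largest integer with $|\mathcal C|^r\le h\,2^{-\sqrt H}$, and let $m=k^r$. We identify $[m]$ with $J^r$. An index is then $i=(i_1,\dots,i_r)$, and a message $y$ is a tensor in $(\mathbb F^J)^{\otimes r}$ with entries 0 and 1. Let $e_u$ be the coordinate functional of $u\in J$ on $\mathbb F^J$.

Consider the tree whose nodes at level $j\in\{0,\dots,r\}$ are the sequences $\nu=(c_1,\dots,c_j)\in\mathcal C^j$. Given $\omega=(y,i)$, we attach to each node a symbol $Z_\nu=(\alpha_\nu,\beta_\nu)$, where

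$$\alpha_\nu=(\lambda_{c_1}\otimes\cdots\otimes\lambda_{c_j}\otimes e_{i_{j+1}}\otimes\cdots\otimes e_{i_r})(y),\qquad\beta_\emptyset=0,\qquad\beta_{\nu c}=\eta_c(i_{j+1},\beta_\nu).$$

For $j<r$ we also attach the state $X_\nu=(P_\nu,i_{j+1},\beta_\nu)$, where $P_\nu\in\mathcal P$ is determined by

$$P_\nu(u)=(\lambda_{c_1}\otimes\cdots\otimes\lambda_{c_j}\otimes e_u\otimes e_{i_{j+2}}\otimes\cdots\otimes e_{i_r})(y),\qquad u\in J .$$

Since each $\lambda_c$ is linear,

$$Z_\emptyset=(y_i,0),\qquad\mathrm{dec}(X_\nu)=Z_\nu,\qquad\mathrm{enc}_c(X_\nu)=Z_{\nu c}.\tag{3}$$

At a leaf, $\alpha_\nu$ depends only on $y$, and $\beta_\nu$ depends only on $i$. The index code of Theorem 3 is

$$\mathsf A(y)=(\chi(\alpha_\nu))_{\nu,\chi},\qquad\mathsf B(i)=(\chi(\beta_\nu))_{\nu,\chi}.$$

Here $\nu$ ranges over the leaves, and $\chi$ ranges over the $Q$ additive characters $\mathbb F\to\{\pm1\}$. The length is $N=Q|\mathcal C|^r$.

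# Appendix

## A Proofs for Section 2

### A.1 Proof of Proposition 1: Upper bounds

Suppose that $m$ points are shattered with margin $\gamma$.

**Parameter counting.** ReLU networks with $p$ parameters and $T$ layers have VC dimension $O(pT\log p)$ (Bartlett et al., 2019). Hence $m=O(T^2h^2\log(2Th))$.

**Covering.** The Euclidean norms of the rows of $W_j-W_j^0$ sum to at most $\sqrt hR$. By Theorem 3.3 of Bartlett et al. (2017), the output vectors $(f(x_i))_{i\le m}$ have a Euclidean $\epsilon$-cover of size at most

$$\exp\big(mT^3hR^2\ln(2h^2)/\epsilon^2\big).$$

There are at least $e^{m/8}$ sign vectors that pairwise differ in at least $m/4$ positions. The corresponding output vectors are at distance at least $\gamma\sqrt m$ from each other. Taking $\epsilon=\gamma\sqrt m/3$ gives $m\le72\,T^3hR^2\ln(2h^2)/\gamma^2$.

**First layer only.** The functions in $\mathcal N_R^1(W^0)$ have the form $G(W_1x)$ with a fixed 1-Lipschitz $G$. Let $\epsilon_i\in\{\pm1\}$ and $\xi_i\in\{\pm1\}^h$ be independent and uniform. The vector contraction inequality of Maurer (2016) gives

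$$\gamma m\le\mathbb E\sup_{W_1}\sum_i\epsilon_iG(W_1x_i)\le\sqrt2\,\mathbb E\sup_{W_1}\sum_i\langle\xi_i,W_1x_i\rangle\le\sqrt2R\;\mathbb E\Big\|\sum_i\xi_ix_i^\top\Big\|_F\le R\sqrt{2hm}.$$

Thus $m\le2hR^2/\gamma^2$. ∎

### A.2 Proof of Theorem 1: Subpolynomial depth

Take the code of Theorem 3. By Lemma 2, it has a filter of width $d=4N+D$ and depth $t=2^{O((\log h)^{1/3})}$. For large $h$ we have $t+2\le T$, and $\max\{12N,d+4N\}\le12N+D\le h$. Since $m\le N\le h$, Lemma 1 gives

$$\mathrm{fat}_\gamma(\mathcal N_R^1(W^0))\ge\frac m8\min\{m,\gamma_0^2R^2/\gamma^2\}\ge\frac{\gamma_0^2m^2}{8h}\min\{h,R^2/\gamma^2\}.$$

By the lower bound on $m$, the first factor on the right is at least $h^{1-\varepsilon_h}$ for a suitable $C$. ∎

### A.3 Proof of Theorem 2: Unlimited depth

Let $N=\lfloor h/12\rfloor$ and $m=\lfloor N/6\rfloor$. The binary entropy of $1/4$ is less than $5/6$. By the Gilbert–Varshamov bound, there are $2^m$ words in $\{\pm1\}^N$ with pairwise Hamming distance at least $N/4$. Let $\mathsf A$ and $\mathsf B$ be injections into this set.

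Any two distinct elements of $\Omega$ then have $\Delta\ge1/8$. Lemmas 3 and 1 give the lower bound, because $R^2/\gamma^2\le h$. The upper bound is in Proposition 1. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1: From filters to shattering

**Step 1: reading one bit.** For $v=v(\omega)$, let

$$F(v)=\frac{\|\Phi(v)-v\|_1-0.065\,\|v\|_1}{\sqrt{2N}} .$$

Note that $\|v\|_1=\sqrt{2N}$. If $\omega\in\Omega_0$, then Cauchy–Schwarz gives $F(v)\le\sqrt2/100-0.065\le-0.05$. If $\omega\in\Omega_1$, then (2) gives

$$F(v)\ge\langle g(\omega),\Phi(v)-v\rangle-0.065\ge-0.01+0.125-0.065=0.05 .$$

We compute a multiple of $F$ by the following operations.

1. Apply the isometry $v\mapsto(v,v)/\sqrt2$.
2. Run the network $\Phi/2$ on the first copy. Pass the second copy, which is nonnegative, through identity matrices, and halve it at the end. The result is $(a,b)=(\Phi(v),v)/(2\sqrt2)$.
3. Apply $(a,b)\mapsto(a-b,\,b-a,\,b)/\sqrt5$, which has norm at most one, followed by $\rho$.
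4. Take the inner product with the vector whose three blocks have constant entries $1$, $1$ and $-0.065$, divided by $\sqrt{12N}$. This vector has norm at most one.

After merging consecutive linear maps, we obtain a normalized network $G$ of depth $t+1$ and width at most $\max\{12N,d+4N\}$. It satisfies $G(v)=F(v)/(2\sqrt{60})$, so

$$(2y_i-1)\,G(v(y,i))\ge1/320\qquad\text{for all }(y,i)\in\Omega.\tag{4}$$

**Step 2: storing many messages.** There is an absolute constant $C_0\ge1$ such that, for $K\le N$, an $N\times K$ matrix of independent uniform signs has norm at most $C_0\sqrt N$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). Set

$$\gamma_0=\frac1{560\,C_0},\qquad\tau=\frac\gamma{\gamma_0}\le\min\{1,R\},\qquad K=\min\{N,\lfloor R^2/\tau^2\rfloor\}\ge1 .$$

Take masks $\xi_1,\dots,\xi_K\in\{\pm1\}^N$ and messages $Y=(y^1,\dots,y^K)\in\{0,1\}^{Km}$. Let $U_Y$ be the $N\times N$ matrix whose $j$-th column is

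$$\frac{\tau}{C_0\sqrt N}\;\mathsf A(y^j)\odot\xi_j\qquad(j\le K),$$

and whose other columns are zero. Here $\odot$ is the coordinate-wise product. We always have $\|U_Y\|_F\le\tau\sqrt K\le R$.

Call $Y$ *good* if $\|U_Y\|\le1$. For uniformly random masks, each $Y$ is good with probability at least $1/2$. We can therefore fix masks for which at least half of all $Y$ are good. By the Sauer–Shelah lemma, there is a set $S\subset[K]\times[m]$ with

$$|S|\ge\frac{Km-1}2\ge\frac{Km}4\ge\frac m8\min\{N,\gamma_0^2R^2/\gamma^2\},$$

such that every assignment of the bits $y^j_i$, $(j,i)\in S$, extends to a good $Y$.

**Step 3: the first layer.** Let $v_{\mathsf B}(i)\in\mathbb R^{2N}$ be the unit vector with entries $\mathbf 1[\mathsf B(i)_l=s]/\sqrt N$. Let $\mathbf e_j$ be the $j$-th basis vector of $\mathbb R^N$. For $(j,i)\in S$, define the point

$$x_{j,i}=\frac1{\sqrt3}\Big(\mathbf e_j,\ \frac{\tau}{C_0\sqrt N}\,\xi_j,\ \frac\tau{C_0}\,v_{\mathsf B}(i)\Big)\in\mathbb R^{4N}.$$

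It lies in the unit ball. For good $Y$, define

$$W_1(a,b,b')=\Big(\frac{U_Ya+b}2,\ \frac{-U_Ya-b}2,\ \frac{U_Ya-b}2,\ \frac{-U_Ya+b}2,\ b'\Big).$$

The squared norm of the right side is $\|U_Ya\|^2+\|b\|^2+\|b'\|^2$, so $\|W_1\|\le1$. Let $W_1^0$ be the same matrix with $U_Y$ replaced by zero. Then $\|W_1-W_1^0\|_F=\|U_Y\|_F\le R$.

Put $\kappa=\tau/(\sqrt3C_0)$, and consider the five blocks of $\rho(W_1x_{j,i})$.

- The sum of the first two has entries $\kappa\,\mathbf 1[\mathsf A(y^j)_l=1]/\sqrt N$.
- The sum of the next two has entries $\kappa\,\mathbf 1[\mathsf A(y^j)_l=-1]/\sqrt N$.
- The last one is $\kappa\,v_{\mathsf B}(i)$.

The linear map that forms these three vectors and divides them by $\sqrt2$ has norm one. Up to the order of the coordinates, its output is $\kappa\,v(y^j,i)$. We merge this map into the first matrix of $G$.

By positive homogeneity and (4), the resulting network $f$ satisfies

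$$(2y^j_i-1)f(x_{j,i})\ge\kappa/320\ge\gamma .$$

It has depth $t+2$, and only its first matrix depends on $Y$, $R$ or $\gamma$. We pad it with zeros to reach width $h$, and insert identity layers after a ReLU to reach depth $T$. ∎

### B.2 Proof of Lemma 2: Alternating projections

Rescale the certificate so that $\|\mathbf b(\omega)\|\le1/100$ and $\|\mathbf a(\omega^*)\|\le100\Lambda$ for all $\omega$ and $\omega^*$. (If all $\mathbf b(\omega)$ vanish, take $\mathbf a=0$.) Let $\Pi$ be the orthogonal projection onto

$$E=\mathrm{span}\{(v(\omega),\mathbf b(\omega)):\omega\in\Omega_0\}\subset\mathbb R^{4N+D}.$$

Define $x_0=(v,0)$ and $x_{j+1}=\rho(\Pi x_j)$. Take $t=\lceil10^4(1+100\Lambda)^2\rceil$, and write $x_t=(\Phi(v),\Psi(v))$ with $\Phi(v)\in\mathbb R^{4N}$. Then $\Phi/2$ is a normalized network of depth $t+1$ and width $4N+D$.

**The case $\omega\in\Omega_0$.** The point $\bar x=(v(\omega),\mathbf b(\omega))$ is nonnegative and lies in $E$. Hence it is fixed by the 1-Lipschitz map $x\mapsto\rho(\Pi x)$, and

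$$\|\Phi(v(\omega))-v(\omega)\|\le\|x_t-\bar x\|\le\|x_0-\bar x\|=\|\mathbf b(\omega)\|\le1/100 .$$

**The case $\omega^*\in\Omega_1$.** Let $v=v(\omega^*)$ and $d_j=\|x_j-\Pi x_j\|$. All $x_j$ are nonnegative, and $x_{j+1}$ is the nonnegative vector closest to $\Pi x_j$. Therefore

$$d_{j+1}\le\|x_{j+1}-\Pi x_j\|\le\|x_j-\Pi x_j\|=d_j .$$

Moreover, $\|x_{j+1}\|^2\le\|\Pi x_j\|^2=\|x_j\|^2-d_j^2$. Summing over $j$ gives $td_t^2\le\|x_0\|^2=1$.

By (2) and Definition 4, the vector $\psi=(g(\omega^*),-\mathbf a(\omega^*))$ is orthogonal to $E$. Its norm is at most $1+100\Lambda$. Since $\mathbf a(\omega^*)$ and $\Psi(v)$ are nonnegative,

$$\langle g(\omega^*),\Phi(v)\rangle\ge\langle\psi,x_t\rangle=\langle\psi,x_t-\Pi x_t\rangle\ge-\frac{1+100\Lambda}{\sqrt t}\ge-\frac1{100}.\qquad∎$$

### B.3 Proof of Lemma 3: One inequality at a time

Let $S$ act on each pair of coordinates $(l,+1),(l,-1)$ by the matrix $\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$. Then $S$ is symmetric, $\|S\|=1$ and $\|S^{-1}\|=2$. All entries of $Sv(\omega)$ are strictly positive.

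For $\omega^*\in\Omega_1$, put $\tilde g=S^{-1}g(\omega^*)$. For $0<\epsilon<1/4$, define the isometry

$$V_{\omega^*}=\begin{pmatrix}(\mathrm{Id}-\epsilon\,\tilde g\tilde g^\top)^{1/2}\\ \sqrt\epsilon\,\tilde g^\top\end{pmatrix}\in\mathbb R^{(4N+1)\times4N}.$$

For $\omega\in\Omega_0$, the last coordinate of $V_{\omega^*}Sv(\omega)$ is $\sqrt\epsilon\,(\Delta(\omega,\omega^*)-1/8)\ge0$. The other coordinates are positive when $\epsilon$ is small. As $\Omega$ is finite, we can fix one $\epsilon$ that works for all pairs.

Let $V_0,V_1,\dots$ run cyclically through these matrices, and define

$$x_0=Sv,\qquad x_{j+1}=V_j^\top\rho(V_jx_j),\qquad\Phi(v)=S^{-1}x_t .$$

For every $t\ge1$, the map $\Phi/2$ is a normalized network of width $4N+1$. Also, $\Phi$ fixes $v(\omega)$ for every $\omega\in\Omega_0$.

For an arbitrary input, let $d_j=\|\rho(-V_jx_j)\|$. Then

$$\|x_{j+1}\|^2\le\|x_j\|^2-d_j^2,\qquad\|x_{j+1}-x_j\|=\|V_j^\top\rho(-V_jx_j)\|\le d_j .$$

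The first inequality implies that $d_j\to0$. Whenever $V_j=V_{\omega^*}$, we have $\langle\tilde g,x_j\rangle\ge-d_j/\sqrt\epsilon$. Every index is within $|\Omega_1|$ steps of such a $j$, and the step lengths tend to zero. Hence

$$\liminf_{t\to\infty}\,\langle g(\omega^*),S^{-1}x_t\rangle=\liminf_{t\to\infty}\,\langle\tilde g,x_t\rangle\ge0 .$$

There are finitely many inputs $v(\omega^*)$, so a sufficiently large $t$ gives a filter. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4: The local certificate

Call a function of $X=(P,u,\beta)$ *local* if it depends only on $u$, $\beta$ and the values of $P$ on a fixed set of at most $\ell$ points of $I^L$. A local function with values in $[0,B]$ has cost at most $BM$: expand it over the possible values of its arguments. Cost bounds add under sums and are preserved under averages. We will write $\phi_{X^*}$ as a sum of averages of four kinds of terms.

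Fix $X^*=(P^*,u^*,\beta^*)$. For $z\in I^L$, $\sigma\in[8]^{q-1}$ and $0\le j\le L$, define the box

$$B_j=\mathrm w_\sigma(z_1,[q])\times\cdots\times\mathrm w_\sigma(z_j,[q])\times\{u^*_{j+1}\}\times\cdots\times\{u^*_L\},$$

and the feature

$$A_j(X)=\mathbf 1\big[u=u^*,\ \beta=\beta^*,\ P=P^*\text{ on }B_j\big].$$

For $j<L$ and $p\in I^j$, consider the line

$$\mathcal L_{j,p}=\{(p,x,u^*_{j+2},\dots,u^*_L):x\in I\}.$$

Let $\mu_{j,p}(z',\sigma;X)$ be the indicator of the following event: $P$ and $P^*$ differ somewhere on $\mathcal L_{j,p}$, but agree at all its points with $x\in\mathrm w_\sigma(z',[q])$. Let $\bar\mu_{j,p}(X)$ be its average over $z'\in I$ and $\sigma$.

Two distinct univariate polynomials of degree less than $n/16$ agree at fewer than $n/16$ points. So (W2) gives

$$\bar\mu_{j,p}(X)\le\theta\qquad\text{for every state }X.\tag{5}$$

For $s\in[q]^j$, put $p(s)=(\mathrm w_\sigma(z_1,s_1),\dots,\mathrm w_\sigma(z_j,s_j))$. By (W1), this point is uniform on $I^j$ conditionally on $\sigma$ and $z_{j+1}$. Therefore

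$$\mathbb E_{z,\sigma}\,\mu_{j,p(s)}(z_{j+1},\sigma;X)=\mathbb E_{p\in I^j}\,\bar\mu_{j,p}(X).\tag{6}$$

**(a) The decoded symbol.** The function

$$F^{\mathrm a}=\mathbf 1[\mathrm{dec}(X)=\mathrm{dec}(X^*)]-A_0=\sum_{u'\in J\setminus\{u^*\}}\mathbf 1\big[u=u',\ \beta=\beta^*,\ P(u')=P^*(u^*)\big]$$

has cost at most $M$.

**(b) Enlarging the box.** For $j<L$, let

$$F^{\mathrm b}_j=A_j-A_{j+1}+\sum_{s\in[q]^j}\mu_{j,p(s)}(z_{j+1},\sigma;X).$$

This function is nonnegative. Indeed, suppose that $A_{j+1}=1$ and $A_j=0$. Then $P$ and $P^*$ differ at a point of $B_j$, which lies on some line $\mathcal L_{j,p(s)}$. They agree on $B_{j+1}$, so the corresponding term of the sum equals one.

The lines $\mathcal L_{j,p(s)}$ together contain $B_j$ and $B_{j+1}$, and have at most $nq^j\le\ell$ points. Thus $F^{\mathrm b}_j$ is local, and its cost is at most $(1+q^j)M$.

**(c) Hashing.** With $c=(z,\sigma,\zeta)$, let

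$$F^{\mathrm c}=A_L+\frac{q^L}Q-\mathbb E_\zeta\,\mathbf 1[\mathrm{enc}_c(X)=\mathrm{enc}_c(X^*)].$$

It depends only on $u$, $\beta$ and the values of $P$ on $B_L$, so it is local.

Suppose that $A_L=0$. Then at least one of $\lambda_c(P-P^*)$ and $\eta_c(u,\beta)-\eta_c(u^*,\beta^*)$ is a nonzero polynomial in $\zeta$ of degree at most $q^L$. The expectation is then at most $q^L/Q$. It follows that $F^{\mathrm c}$ takes values in $[0,2]$, and its cost is at most $2M$.

**(d) The expander.** By (5), the local function

$$F^{\mathrm d}_{j,p}=q^j(\theta-\bar\mu_{j,p})$$

takes values in $[0,q^j]$. Its cost is at most $q^jM$.

We now add these terms. The $A_j$ telescope, and the terms involving $\mu$ cancel by (6). This leaves

$$F^{\mathrm a}+\mathbb E_{z,\sigma}\Big[\sum_{j<L}F^{\mathrm b}_j+F^{\mathrm c}\Big]+\sum_{j<L}\mathbb E_{p\in I^j}F^{\mathrm d}_{j,p}=\phi_{X^*}.$$

The total cost is at most

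$$M\Big(3+\sum_{j<L}(1+2q^j)\Big)\le3M\Big(1+\sum_{j<L}q^j\Big)\le3q^LM.\qquad∎$$

### C.2 Proof of Theorem 3: The global certificate

**The identity.** Fix $\omega\in\Omega_0$ and $\omega^*\in\Omega_1$, and mark with a star the quantities attached to $\omega^*$. By (3), for every internal node $\nu$,

$$\phi_{X^*_\nu}(X_\nu)=\delta+\mathbf 1[Z_\nu=Z^*_\nu]-\mathbb E_c\,\mathbf 1[Z_{\nu c}=Z^*_{\nu c}].$$

Average over each level and sum over the levels. Since $Z_\emptyset\ne Z^*_\emptyset$, we get

$$\sum_{j<r}\mathbb E_{\nu\in\mathcal C^j}\,\phi_{X^*_\nu}(X_\nu)=r\delta-\mathbb E_{\nu\in\mathcal C^r}\,\mathbf 1[Z_\nu=Z^*_\nu].\tag{7}$$

Two distinct elements of $\mathbb F$ are separated by exactly half of the additive characters. Hence

$$\begin{aligned}4\Delta(\omega,\omega^*)&=\mathbb E_{\nu\in\mathcal C^r}\big(\mathbf 1[\alpha_\nu\ne\alpha^*_\nu]+\mathbf 1[\beta_\nu\ne\beta^*_\nu]\big)\\&=\mathbb E_{\nu\in\mathcal C^r}\big(1-\mathbf 1[Z_\nu=Z^*_\nu]+\mathbf 1[\alpha_\nu\ne\alpha^*_\nu,\ \beta_\nu\ne\beta^*_\nu]\big).\end{aligned}$$

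Together with (7), this gives

$$4\Big(\Delta(\omega,\omega^*)-\frac18\Big)=\sum_{j<r}\mathbb E_{\nu\in\mathcal C^j}\,\phi_{X^*_\nu}(X_\nu)+\mathbb E_{\nu\in\mathcal C^r}\Big(\frac12-r\delta+\mathbf 1[\alpha_\nu\ne\alpha^*_\nu,\ \beta_\nu\ne\beta^*_\nu]\Big).\tag{8}$$

We have $r\le H$ and $\delta\le2H^{1/8-2}$, so $r\delta\le1/2$ for large $h$.

**The factorization.** At a leaf, use as features the $Q^2\le M$ indicators of the possible values of $Z_\nu$. The leaf term in (8) takes values in $[0,2]$. It is therefore a nonnegative combination of these features, with total weight at most $2Q^2\le\Gamma$.

By this and Lemma 4, the term of every node $\nu$ in (8) has the form

$$\sum_fa_{\nu,f}(\omega^*)\,b_{\nu,f}(\omega).$$

Here $f$ ranges over at most $M$ features, and $b_{\nu,f}(\omega)\in\{0,1\}$ is the value of $f$ at the node $\nu$. The coefficients $a_{\nu,f}(\omega^*)$ are nonnegative and sum to at most $\Gamma$. For $\nu$ at level $j$, set

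$$\mathbf a(\omega^*)_{\nu,f}=\tfrac14|\mathcal C|^{-j/2}a_{\nu,f}(\omega^*),\qquad\mathbf b(\omega)_{\nu,f}=|\mathcal C|^{-j/2}b_{\nu,f}(\omega).$$

Then (8) says that $\Delta(\omega,\omega^*)-1/8=\langle\mathbf a(\omega^*),\mathbf b(\omega)\rangle$. Moreover,

$$\|\mathbf a(\omega^*)\|^2\le(r+1)\Gamma^2,\qquad\|\mathbf b(\omega)\|^2\le(r+1)M .$$

We have obtained a $(D,\Lambda)$-certificate with

$$D\le2M|\mathcal C|^r\le MN,\qquad\Lambda=(r+1)\,\Gamma\sqrt M .$$

**The parameters.** Since $\ell\le4H^{1/4}$, for large $h$ we have

$$\log M=O(H^{1/4}\log^2H)\le H^{1/3}.$$

Consequently $\log\Lambda=O(H^{1/3})$, and

$$12N+D\le(12+M)\,Q\,h\,2^{-\sqrt H}\le h .$$

Next, $|\mathcal C|=k\cdot16^L\,8^{q-1}Q$. Thus $N\ge k^r=m$, and

$$\log|\mathcal C|-\log k=O(\log H),\qquad\log k=L\log(n/16)=\Theta\Big(\frac{\log^2H}{\log\log H}\Big).$$

It follows that $\log k/\log|\mathcal C|=1-O(\log\log H/\log H)$. By the maximality of $r$,

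$$r\log|\mathcal C|\ge H-\sqrt H-\log|\mathcal C|\ge H-2\sqrt H .$$

Therefore

$$\log m=r\log k\ge H\Big(1-O\Big(\frac{\log\log H}{\log H}\Big)\Big).$$

Since $H=\log h$, this is the claimed bound on $m$. ∎
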